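\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Lower bounds for the minimal time at optimally placed pointwise controls for degenerate singular operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study a one-dimensional weakly degenerate/singular parabolic equation controlled at one interior point $b$; the heat equation is a special case. Null controllability is governed by a minimal time $T_0(b)$, which vanishes outside a set of points of Hausdorff dimension zero. We ask what this time is when $b$ is chosen to minimize the control energy for a horizon $T$. Fix an initial datum whose coefficients $a_n$ in the eigenbasis are nonzero and satisfy $\log|a_{n+1}/a_n|=o(n)$. For all $T$ outside a set of Hausdorff dimension zero, every local minimizer has $T_0(b)=T$, and from such a point the datum cannot be steered to zero at any earlier time. For the worst-case energy, every local minimizer has $T_0(b)\le T/2$. Equality holds for a residual set of horizons, while $T_0(b)=0$ for all horizons outside a set of Hausdorff dimension zero.
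\end{abstract}
\end{frontmatter}

\section{Introduction}

This work concerns the placement of a pointwise control for a parabolic equation that degenerates and is singular at $x=0$. Throughout the paper,
\begin{equation}\label{WD}
\alpha\in[0,1),\qquad \mu\le(1-\alpha)^2/4,
\end{equation}
and the control system is
\begin{equation}\label{problem}
\begin{cases}
u_t-(x^\alpha u_x)_x-\dfrac{\mu}{x^{2-\alpha}}\,u=\delta_b\,h(t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0, & t\in(0,T),\\
u(0,x)=u_0(x), & x\in(0,1).
\end{cases}
\end{equation}
Here $b\in(0,1)$, $u_0\in L^2(0,1)$, $h\in L^2(0,T)$, and all functions are real. The equation is null controllable at time $T$ if every $u_0$ admits a control with $u(T)=0$. The quality of a position $b$ is measured by one of the following two quantities.

\begin{definition}[Energy of a datum]
$E(T,b)=E(T,b;u_0)$ is the infimum of $\|h\|^2_{L^2(0,T)}$ over the controls with $u(T)=0$. It equals $+\infty$ if there is no such control.
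\end{definition}

\begin{definition}[Worst-case energy]
$K(T,b)=\sup\{E(T,b;u_0):\|u_0\|_{L^2(0,1)}\le1\}$. By duality, this is the best constant in the observability inequality at $b$.
\end{definition}

\subsection{Background and motivations}

Put $\kappa=1-\alpha/2$ and $\nu=\kappa^{-1}\sqrt{(1-\alpha)^2/4-\mu}$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The eigenvalues and normalized eigenfunctions of the spatial operator are \cite{BHV,ES}
\begin{equation}\label{eig}
\lambda_n=\kappa^2j_n^2,\qquad
\Phi_n(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_n)|}\,x^{\frac{1-\alpha}2}J_\nu(j_nx^\kappa).
\end{equation}
Their interior zeros form the countable dense set $\cP=\{(j_k/j_n)^{1/\kappa}:1\le k<n\}$. Define
\begin{equation}\label{T0}
T_0(b)=\limsup_{n\to\infty}\frac{-\log|\Phi_n(b)|}{\lambda_n}\quad(b\notin\cP),\qquad T_0(b)=+\infty\quad(b\in\cP).
\end{equation}
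Eddargani and Sbai \cite{ES} proved that \eqref{problem} is null controllable for $T>T_0(b)$, that it is not for $T<T_0(b)$, and that $T_0(b)\in[0,+\infty]$. The case $\alpha=\mu=0$ is due to Dolecki \cite{Dol}, and the case $\mu=0$ to Allal and Salhi \cite{AS}. For the heat equation, points with $0<T_0<\infty$ are obtained by Diophantine constructions; see \cite{Dol,ABGT}. Lissy \cite{Lis} studied the cost as $T\downarrow T_0$, and Letrouit \cite{Let} studied how $T_0$ appears when a control interval shrinks to a point.

The set where $T_0>0$ has Hausdorff dimension zero (Lemma \ref{spec}). It is therefore tempting to think that the restriction $T>T_0(b)$ in \cite{ES} can be dropped once the control is well placed. We show that this fails for both criteria $E$ and $K$, and we determine by how much.

Optimal placement has mostly been analyzed for distributed controls or in finite dimension. Guo and Yang \cite{GY} proved the existence of optimal control regions in a class of open sets. Privat, Tr\'elat and Zuazua \cite{PTZ} showed that, for a randomized cost, the optimal region is determined by finitely many modes. Tr\'elat and Zuazua \cite{TZ} studied the dependence of optimal finite-dimensional actuators on the horizon. Closest in spirit to our results is the spillover phenomenon of H\'ebrard and Henrot \cite{HH}: the best small damping set for $N$ modes of a string concentrates near the nodes of the next mode. There the criterion is truncated, whereas here all modes are kept. We know of no earlier result on the minimal time at an optimal position, even for the heat equation.

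\subsection{Main results}

Write $a_n=\int_0^1u_0\Phi_n\,dx$. The first result concerns data such that
\begin{equation}\label{H}
a_n\ne0\ \text{ for all large }n,\qquad \frac1n\log\Big|\frac{a_{n+1}}{a_n}\Big|\longrightarrow0.\tag{H}
\end{equation}
This holds as soon as $|a_n|\ge n^{-C}$ for large $n$. It covers $u_0(x)=x$ for the heat equation, as well as the datum and parameters of the first numerical test of \cite{ES} (see \ref{appB}). Under \eqref{H}, both $E(T,\cdot)$ and $K(T,\cdot)$ have global minimizers, and their local minimizers are dense in $(0,1)$ (Proposition \ref{exist}).

\begin{theorem}\label{thmE}
Assume \eqref{WD} and let $u_0$ satisfy \eqref{H}. There is a set $\cE\subset(0,\infty)$ of Hausdorff dimension zero, depending on $\alpha,\mu,u_0$, such that the following holds for every $T\notin\cE$ and every local minimizer $b$ of $E(T,\cdot)$.
\begin{enumerate}[label=(\roman*)]
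\item $T_0(b)\ge T$.
\item If $b\notin\cP$, which is automatic when no $a_n$ vanishes, then $T_0(b)=T$ and $E(S,b)=+\infty$ for all $S<T$.
\end{enumerate}
\end{theorem}

In the situation of (ii), the cheapest position for the horizon $T$ cannot bring the same datum to rest any sooner, whatever energy is spent. For the worst-case energy the threshold is half the horizon. Recall that a set is residual if it contains a dense $G_\delta$.

\begin{theorem}\label{thmK}
Assume \eqref{WD}.
\begin{enumerate}[label=(\roman*)]
\item For every $T>0$, every local minimizer $b$ of $K(T,\cdot)$ has $T_0(b)\le T/2$.
\item For all $T$ outside a set of Hausdorff dimension zero, every local minimizer has $T_0(b)=0$.
\item For all $T$ in a residual subset of $(0,\infty)$, every local minimizer has $T_0(b)=T/2$.
\end{enumerate}
\end{theorem}

The obstruction also affects nearly optimal positions, even those with zero minimal time.

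\begin{corollary}\label{cor}
Let $u_0$ and $T$ be as in Theorem \ref{thmE}, and let $(b_k)$ be a minimizing sequence for $E(T,\cdot)$. Then $K(S,b_k)\to+\infty$ for every $S<T$. If $T$ is as in Theorem \ref{thmK}(iii) and $(b_k)$ is a minimizing sequence for $K(T,\cdot)$, the same conclusion holds for every $S<T/2$.
\end{corollary}

\begin{remark}
We do not know whether $\cE$ can be nonempty. Thus Theorem \ref{thmE} does not decide a single prescribed horizon, such as the value $T=1$ used in the simulations of \cite{ES}.
\end{remark}

The two thresholds come from different mechanisms. Near a zero of $\Phi_n$, a tiny displacement of $b$ changes the $n$-th moment of the control at will. This moment becomes a free parameter, which typically saves an energy of order $n^{-2}$, more than it costs to reach the zero. So the zeros attract the minimizers of $E$. For $K$, a zero at distance $d$ adds roughly $e^{-2\lambda_nT}d^{-2}$, while moving away from it costs roughly $d^2$. The two balance at $d=e^{-\lambda_nT/2}$. Sections \ref{secE} and \ref{secK} turn these descriptions into proofs.

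\section{Well-posedness and spectral properties}

The letters $c,C$ denote positive constants that may change from line to line and never depend on the mode indices. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{Functional framework}

We use the self-adjoint realization of \cite[Section 2]{ES}. The $\Phi_n$ form an orthonormal basis of $L^2(0,1)$, and \eqref{problem} has a unique solution in $C([0,T];L^2(0,1))$, given mode by mode by Duhamel's formula. With $\tilde h(t)=-h(T-t)$, the condition $u(T)=0$ is the moment problem
\begin{equation}\label{MP}
\Phi_n(b)\int_0^T\tilde h(t)e^{-\lambda_nt}\,dt=a_ne^{-\lambda_nT},\qquad n\ge1.\tag{MP}
\end{equation}
In particular, if $E(T,b)<\infty$, then
\begin{equation}\label{triv}
2\lambda_n\,a_n^2\,e^{-2\lambda_nT}\le\Phi_n(b)^2\,E(T,b),\qquad n\ge1.
\end{equation}

\subsection{Spectral analysis}

Recall that $j_n=\pi(n+\nu/2-1/4)+O(1/n)$ \cite{Wat}. Let $Z_n$ be the set of the $n+1$ zeros of $\Phi_n$ in $[0,1]$, and let $d_n(x)=\operatorname{dist}(x,Z_n)$. The next lemma is proved in \ref{appA}.

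\begin{lemma}\label{spec}
Let $I\subset(0,1)$ be a compact interval.
\begin{enumerate}[label=(\alph*)]
\item On $I$, one has $|\Phi_n|\asymp nd_n$ and $|\Phi_n^{(k)}|\le Cn^k$ for $k=0,1,2$. Consecutive points of $Z_n\cap I$ are at distance $\asymp1/n$.
\item Let $\Psi=\Phi_n^{-q}$ with $q\in\{1,2\}$, let $x,x'\in I\setminus Z_n$, and put $d=\min(d_n(x),d_n(x'))$. For $k\in\{0,1\}$ and $\gamma\in(0,1]$,
\begin{gather*}
|\Psi^{(k)}(x)|\le Cd_n(x)^{-q-k},\qquad |\Psi^{(k)}(x')-\Psi^{(k)}(x)|\le C|x'-x|^\gamma d^{-q-k-\gamma},\\
|\Psi(x')-\Psi(x)-(x'-x)\Psi'(x)|\le C|x'-x|^2d^{-q-2}.
\end{gather*}
\item $(\log\Phi_n^{-2})''\ge1-\alpha$ on $(0,1)\setminus Z_n$.
\item For each $b\in(0,1)$, $\Phi_n'(b)\ne0$ for infinitely many $n$. If $b^\kappa$ is irrational, then $\liminf nd_n(b)=0$.
\item The set $\{b:T_0(b)>0\}$ has Hausdorff dimension zero.
\end{enumerate}
\end{lemma}

By (a), one may replace $|\Phi_n(b)|$ by $d_n(b)$ in \eqref{T0}. The energies are infinite on a dense set, so comparison points have to be chosen with care. We use a standard measure argument; compare \cite[Lemma 3]{Let}.

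\begin{lemma}\label{avoid}
For every $b\in\mathbb R$ and $\ell>0$ there is $\delta\in[\ell,2\ell]$ such that
\[
d_m(b\pm\delta)\ge\frac{\ell}{16m^3}\quad\text{and}\quad d_m(b\pm\delta)\ge\frac{d_m(b)}{33m^3}\qquad\text{for all }m\ge1.
\]
In particular, every closed interval of length $\ell$ contains a point $x$ with $d_m(x)\ge\ell/(16m^3)$ for all $m$.
\end{lemma}

\begin{proof}
The first condition excludes a set of $\delta$ of measure at most $\frac\ell4\sum_m(m+1)m^{-3}<\ell$. The second follows from the first, since $d_m(b)\le d_m(b\pm\delta)+2\ell$.
\end{proof}

\subsection{Biorthogonal family and minimal energy}

The following facts on exponentials go back to Schwartz \cite{Sch} and Fattorini and Russell \cite{FR}. Let $\cH$ be the closed span of the functions $e_n(t)=e^{-\lambda_nt}$ in $L^2(0,\infty)$, with scalar product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The product formulas for $J_\nu$ and the modified Bessel function $I_\nu$ give
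\[
\chi_n:=2\lambda_n\prod_{k\ne n}\frac{\lambda_k+\lambda_n}{\lambda_k-\lambda_n}=-\frac{2\lambda_nI_\nu(j_n)}{j_nJ_\nu'(j_n)},\qquad (-1)^{n-1}\chi_n\asymp ne^{j_n}.
\]
Invert the Cauchy matrix $((\lambda_m+\lambda_n)^{-1})_{m,n\le N}$ and let $N\to\infty$. This yields a family $p_n\in\cH$ with $\ip{p_n}{e_m}=\delta_{mn}$ and
\begin{equation}\label{cauchy}
\ip{p_m}{p_n}=\frac{\chi_m\chi_n}{\lambda_m+\lambda_n}.
\end{equation}
Thus $\|p_n\|\asymp e^{j_n}$, and the unit vectors $\hat p_n=\sqrt{2\lambda_n}\,p_n/\chi_n=(-1)^{n-1}p_n/\|p_n\|$ satisfy
\begin{equation}\label{hat}
\ip{\hat p_m}{\hat p_n}=\frac{2\sqrt{\lambda_m\lambda_n}}{\lambda_m+\lambda_n}>0.
\end{equation}

For $T>0$, the shift $\Theta_Tf=f(\cdot+T)$ is given on $\cH$ by $\sum_ne^{-\lambda_nT}\ip f{p_n}e_n$. Indeed, this series converges in operator norm, and both sides agree on each $e_m$. Hence $\Theta_T$ is compact and analytic in $T$, and every $f\in\cH$ equals the analytic function $\sum_n\ip f{p_n}e^{-\lambda_nt}$ for $t>0$. A nonzero $f$ therefore cannot vanish on $(0,T)$, and compactness gives $\|\Theta_T\|<1$. The operator
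\[
G_T=\mathrm{Id}-\Theta_T^*\Theta_T,\qquad \ip{G_Tf}{g}=\int_0^Tfg\,dt,
\]
is thus positive, invertible and analytic in $T$, and $G_T\to\mathrm{Id}$ in norm as $T\to\infty$. Set
\[
k_n=G_T^{-1/2}\hat p_n,\qquad \omega_n=e^{-\lambda_nT}\|p_n\|,\qquad w_n=(-1)^{n-1}a_n\omega_n.
\]
Locally uniformly in $T>0$,
\begin{equation}\label{omega}
1\le\|k_n\|\le C,\qquad \log\omega_n=-(T+o(1))\lambda_n,\qquad \omega_{n+1}\le Ce^{-cn}\omega_n.
\end{equation}

\begin{lemma}\label{formula}
If $b\notin\cP$ and $\sum_n|w_n/\Phi_n(b)|<\infty$, then
\[
E(T,b)=\|y(T,b)\|^2,\qquad y(T,b)=\sum_n\frac{w_n}{\Phi_n(b)}\,k_n.
\]
In particular, $E(T,b)$ and $K(T,b)$ are finite when $T_0(b)<T$.
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{fg}
\theta_n=\frac{a_ne^{-\lambda_nT}}{\Phi_n(b)},\qquad g=\sum_n\theta_np_n,\qquad f=G_T^{-1}g.
\end{equation}
Then $\int_0^Tfe_n\,dt=\ip g{e_n}=\theta_n$. So $f|_{(0,T)}$ solves \eqref{MP}. It lies in the closed span of the $e_n$ in $L^2(0,T)$, so it is the solution of least norm. Its energy is $\ip{G_T^{-1}g}g=\|y(T,b)\|^2$.
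\end{proof}

\begin{proposition}\label{exist}
$E$ is lower semicontinuous in $(T,b,u_0)$, and $K$ in $(T,b)$. The function $K(T,\cdot)$, and under \eqref{H} the function $E(T,\cdot)$, tends to $+\infty$ at $0$ and $1$ and attains its minimum. Its local minimizers are dense, and it is finite at each of them.
\end{proposition}

\begin{proof}
Along a convergent sequence of parameters, take solutions of \eqref{MP} with bounded norms and extend them by zero. Any weak limit in $L^2(0,\infty)$ solves the limit problem. This proves the semicontinuity of $E$, hence that of $K$.

Blow-up at the ends follows from \eqref{triv} and $\Phi_n(0)=\Phi_n(1)=0$. By \eqref{triv} again, each function is infinite on a dense set. It is finite almost everywhere by Lemmas \ref{spec}(e) and \ref{formula}. So it is finite at local minimizers, and there is a local minimizer between any two points where it is infinite.
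\end{proof}

\section{Optimal position for a given initial datum}\label{secE}

In this section $u_0$ satisfies \eqref{H}. Then $\log|a_n|=o(n^2)$, and \eqref{omega} gives, for large $n$,
\begin{equation}\label{w}
\log|w_n|=-(T+o(1))\lambda_n,\qquad |w_{n+1}|\le e^{-cn}|w_n|.
\end{equation}
When $T_0(b)<T$, write $y=y(T,b)$ and $\beta_n=\ip y{k_n}$. When $T_0(b)=0$, write also
\[
\dot y=\sum_nw_n\,(1/\Phi_n)'(b)\,k_n .
\]

\subsection{The gain due to one mode}

Releasing the $n$-th moment lowers the energy by $\beta_n^2/\|k_n\|^2$. We show that this gain decays only polynomially, and that its leading term is the derivative of the energy with respect to the horizon, up to normalization.

\begin{lemma}\label{gain}
Let $T_0(b)<T$. The function $E(\cdot,b)$ is analytic, nonincreasing and nonconstant on $(T_0(b),\infty)$. There is an integer $r\ge0$ such that $|\beta_n|\asymp n^{-2r-1}$ for large $n$. Moreover, $r=0$ if and only if $\partial_TE(T,b)\ne0$.
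\end{lemma}

\begin{proof}
Use the notation \eqref{fg}. The function $E=\ip{G_T^{-1}g}g$ is analytic in $T$, is positive, and tends to $0$ at infinity. The numbers
\begin{equation}\label{zeta}
\zeta_n:=\ip f{e_n}=\theta_n+\int_T^\infty fe_n\,dt
\end{equation}
are $O(e^{-c\lambda_n})$. Hence $f=\sum_n\zeta_np_n$, because the difference lies in $\cH$ and is orthogonal to every $e_n$. The Dirichlet series
\[
\phi(t)=\sum_m\zeta_m\chi_me^{-\lambda_mt}
\]
is analytic in a neighbourhood of $[0,\infty)$ and bounded on $[0,\infty)$. It is not identically zero, since $f\ne0$. By \eqref{cauchy},
\[
\beta_n=\ip f{\hat p_n}=\sqrt{2\lambda_n}\sum_m\frac{\zeta_m\chi_m}{\lambda_m+\lambda_n}=\sqrt{2\lambda_n}\int_0^\infty\phi(t)e^{-\lambda_nt}\,dt.
\]
If $r$ is the order of vanishing of $\phi$ at $0$, the integral is asymptotic to $\phi^{(r)}(0)\lambda_n^{-r-1}$. This gives the size of $\beta_n$.

Now put $f_n=\ip f{p_n}$. Differentiating $\ip{G_T^{-1}g}g$ gives
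\[
\partial_TE=-2\sum_n\lambda_n\theta_nf_n-f(T)^2.
\]
Substitute $\theta_n$ from \eqref{zeta}, and note that $2\sum_n\lambda_nf_n\int_T^\infty fe_n\,dt=-2\int_T^\infty ff'\,dt=f(T)^2$. We obtain
\[
\partial_TE=-2\sum_n\lambda_n\zeta_nf_n=-\sum_{m,n}(\lambda_m+\lambda_n)\zeta_m\zeta_n\ip{p_m}{p_n}=-\phi(0)^2.
\]
This proves the remaining assertions.
\end{proof}

\subsection{Necessary conditions at a minimizer}

\begin{proposition}\label{necessary}
Let $b$ be a local minimizer of $E(T,\cdot)$ with $\tau:=T_0(b)<T$. Then $\tau=0$ and $\ip y{\dot y}=0$. Moreover, either $b^\kappa$ is rational or $\partial_TE(T,b)=0$.
\end{proposition}

\begin{proof}
Write $d_m=d_m(b)>0$.

\smallskip\noindent\textbf{Step 1: first-order condition when $\tau=0$.}
For small $\ell$, take $\delta$ from Lemma \ref{avoid}. Since $\sum_m|w_m|m^9d_m^{-3}<\infty$, Lemma \ref{spec}(b) gives $y(T,b\pm\delta)=y\pm\delta\dot y+O(\delta^2)$. Minimality gives $0\le\pm2\delta\ip y{\dot y}+O(\delta^2)$. Letting $\ell\to0$, we get $\ip y{\dot y}=0$.

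It remains to rule out two cases:
\[
\text{(A)}\ \ 0<\tau<T;\qquad\qquad\text{(B)}\ \ \tau=0,\quad b^\kappa\notin\mathbb Q,\quad\partial_TE(T,b)\ne0.
\]

\noindent\textbf{Step 2: choice of a mode.}
Call $n$ a record if $nd_n\le md_m$ for all $m<n$. In both cases $\liminf nd_n=0$; in case (B) this is Lemma \ref{spec}(d). So there are infinitely many records, and $nd_n\to0$ along them.

In case (A), $Nd_N\le e^{-\tau\lambda_N/2}$ for infinitely many $N$. An index $n\le N$ minimizing $nd_n$ is a record, satisfies the same inequality, and tends to infinity with $N$. We may therefore let $n\to\infty$ along records such that
\begin{equation}\label{rec}
d_n\le e^{-cn^2}\ \text{ in case (A)},\qquad d_n=o(1/n)\ \text{ in case (B)}.
\end{equation}

\noindent\textbf{Step 3: choice of a comparison point.}
Fix $\eta>0$ with $2\eta\sup_m\|k_m\|^2\le1$. Then
\begin{equation}\label{descent}
\|y-t\beta_nk_n\|^2\le\|y\|^2-\eta\beta_n^2\qquad\text{for }t\in[\eta,2\eta].
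\end{equation}
Let $x_*\in Z_n$ be nearest to $b$, and put $\ell=|w_n|/(n|\beta_n|)$. By \eqref{w} and Lemma \ref{gain}, $\ell=e^{-(T+o(1))\lambda_n}$.

The function $\Phi_n$ changes sign at $x_*$. For $|x-x_*|\le c/n$ it satisfies $|\Phi_n(x)|\asymp n|x-x_*|$ and $|\Phi_n'(x)|\le Cn$. Hence there is an interval of length $c\ell$, within distance $C\ell$ of $x_*$, on which
\[
w_n/\Phi_n(x)=-t\beta_n\quad\text{for some }t\in[\eta,2\eta].
\]
By Lemma \ref{avoid}, choose $x$ in this interval with $d_m(x)\ge c\ell/m^3$ for all $m$. Since $\tau<T$, we have $C\ell\le d_n/(2n)$ for large $n$. Thus $|x-b|\le(1+\frac1{2n})d_n$, and $x\to b$.

\smallskip\noindent\textbf{Step 4: the other modes.}
For $m<n$, the record property gives $d_n\le\frac m{m+1}d_m$. Hence $|x-b|\le(1-\frac1{2(m+1)})d_m$, and
\begin{equation}\label{low}
d_m(x)\ge d_m/(4m),\qquad m<n.
\end{equation}
For the high modes, \eqref{w} and $\tau<T$ give
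\[
\sum_{m>n}\frac{|w_m|}{|\Phi_m(x)|}\le\frac C\ell\sum_{m>n}m^2|w_m|=O(e^{-cn}),\qquad \sum_{m\ge n}\frac{|w_m|}{|\Phi_m(b)|}=O(e^{-cn}).
\]
So Lemma \ref{formula} applies at $x$, and
\[
y(T,x)=y-t\beta_nk_n+\varrho+O(e^{-cn}),\qquad
\varrho=\sum_{m<n}w_m\Big(\frac1{\Phi_m(x)}-\frac1{\Phi_m(b)}\Big)k_m.
\]

\noindent\textbf{Step 5: conclusion.}
In case (A), choose $\gamma\in(0,1]$ with $(1+\gamma)\tau<T$. By Lemma \ref{spec}(b), \eqref{low} and \eqref{rec},
\[
\|\varrho\|\le Cd_n^\gamma\sum_m|w_m|(4m/d_m)^{1+\gamma}=O(e^{-cn^2}).
\]
Then \eqref{descent} gives $E(T,x)\le E(T,b)-\eta\beta_n^2+O(e^{-cn})$. By Lemma \ref{gain}, this is less than $E(T,b)$ for large $n$.

In case (B), Lemma \ref{spec}(b) and \eqref{low} give $\varrho=(x-b)\dot y+O(d_n^2+e^{-cn})$. By Step 1 and \eqref{descent},
\[
E(T,x)\le E(T,b)-\eta\beta_n^2+C\big(|\beta_n|d_n+d_n^2+e^{-cn}\big).
\]
Here $|\beta_n|\asymp1/n$ and $d_n=o(1/n)$, so again $E(T,x)<E(T,b)$ for large $n$. Both cases contradict minimality.
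\end{proof}

\subsection{The exceptional horizons}

To handle the alternative $\partial_TE=0$, we use a lemma that requires no regularity of the minimizer as a function of $T$.

\begin{lemma}\label{porous}
Let $V:(0,\infty)\to\mathbb R$ be any function and let $r\ge3$ be odd. Let $\mathcal Z$ be the set of $T$ for which there is $a>0$ such that
\[
V(T+s)\le V(T)-as^r+o(|s|^r)\qquad\text{as }s\to0\text{ from both sides}.
\]
Then $\mathcal Z$ has Hausdorff dimension zero.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. For $T\in\mathcal Z$, choose a rational $a'$ with $a'<a<(1+\eta)a'$. There is then a rational $s_0>0$ such that
\[
V(T+s)\le V(T)-a's^r,\qquad V(T-s)\le V(T)+(1+\eta)a's^r\qquad(0<s<s_0).
\]
So $\mathcal Z$ is a countable union of pieces on which $a'$ and $s_0$ are fixed and whose diameter is less than $s_0$. For $T_1<T_2$ in one piece,
\[
a'(T_2-T_1)^r\le V(T_1)-V(T_2)\le(1+\eta)a'(T_2-T_1)^r.
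\]
Take $T_1<T_2<T_3$ in the piece, and let $t=\min(T_2-T_1,T_3-T_2)/(T_3-T_1)\le1/2$. Adding the two increments of $V$ gives
\[
1\le(1+\eta)\big(t^r+(1-t)^r\big)\le(1+\eta)\big(1-2t(1-t)\big)\le(1+\eta)(1-t).
\]
Hence $t\le\eta$. Every subset of the piece of diameter $L$ is therefore covered by two intervals of length $\eta L$. By iteration, the piece has dimension at most $\log2/\log(1/\eta)$, and so does $\mathcal Z$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmE}]
Let $\cE$ be the set of $T$ for which some local minimizer $b$ has $T_0(b)<T$. We treat the two alternatives of Proposition \ref{necessary} in turn.

There are countably many $b$ with $b^\kappa\in\mathbb Q$ and $T_0(b)=0$. For each of them, $T\mapsto\ip y{\dot y}$ is analytic on $(0,\infty)$. Let $m$ be the first index with $a_m\ne0$. Let $l$ be the first index with $a_l\Phi_l'(b)\ne0$, which exists by \eqref{H} and Lemma \ref{spec}(d). As $T\to\infty$, the quantity $e^{(\lambda_m+\lambda_l)T}\ip y{\dot y}$ tends to a nonzero multiple of $\ip{\hat p_m}{\hat p_l}>0$. So $\ip y{\dot y}$ has isolated zeros, and the first alternative accounts for countably many $T$.

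Suppose next that $\partial_TE(T,b)=0$. Since $E(\cdot,b)$ is analytic, nonincreasing and nonconstant,
\[
E(T+s,b)=E(T,b)-as^r+o(|s|^r)
\]
with $a>0$ and $r\ge3$ odd. The point $b$ minimizes $E(T,\cdot)$ on some open interval $I$ with rational endpoints. The finite function $V_I=\inf_{x\in I}E(\cdot,x)$ lies below $E(\cdot,b)$ and equals it at $T$. Thus $T$ belongs to the set of Lemma \ref{porous} for $(V_I,r)$. There are countably many pairs $(I,r)$, so $\cE$ has dimension zero. This proves (i).

For (ii), recall that $E(T,b)<\infty$. By \eqref{triv}, $b\in Z_n$ is possible only if $a_n=0$. If $b\notin\cP$, then \eqref{triv} and $\log|a_n|=o(n^2)$ show that $E(S,b)<\infty$ implies $T_0(b)\le S$. Together with (i), this gives both claims.
\end{proof}

\section{Optimal position for the worst initial datum}\label{secK}

For $x\notin\cP$ and $n\ge2$, put
\[
\rho_m(x)=\frac{\omega_m}{|\Phi_m(x)|},\qquad R_n(x)=\sum_{m<n}\rho_m(x)^2\,k_m\otimes k_m,\qquad F_n(x)=\|R_n(x)\|,
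\]
where $(k\otimes k)v=\ip vk k$. By Lemma \ref{formula}, $F_n(x)$ is the largest energy of a unit datum in the span of $\Phi_1,\dots,\Phi_{n-1}$. Semicontinuity in $u_0$ gives $K(T,x)=\sup_nF_n(x)$. By \eqref{omega} and Lemma \ref{spec}(a), it follows that
\begin{equation}\label{tail}
K(T,x)\le F_n(x)+C\,\frac{n^4\omega_n^2}{\ell^2}\qquad\text{if }d_m(x)\ge\frac{\ell}{16m^3}\text{ for all }m.
\end{equation}
The constant is uniform for $(T,x)$ in compact subsets of $(0,\infty)\times(0,1)$.

\subsection{Positivity and spectral gap}

The first lemma uses a classical zero-counting argument from total positivity \cite{Kar}. The second is a simple form of Hopf's bound for positive matrices \cite{Hop}.

\begin{lemma}\label{pos}
For all $T>0$ and $l,m\ge1$, $\ip{k_l}{k_m}\ge\ip{\hat p_l}{\hat p_m}$. In particular, $c/n\le\ip{k_l}{k_m}\le C$ for $l,m\le n$.
\end{lemma}

\begin{proof}
Let $M(T)$ be the Gram matrix of $e_1,\dots,e_N$ in $L^2(0,T)$. Then $(M^{-1})'=-zz^{\mathsf T}$, where $z=M^{-1}(e_m(T))_{m\le N}$. The function $\varphi=\sum_mz_me_m$ satisfies $\int_0^T\varphi\psi\,dt=\psi(T)$ for every $\psi$ in the span of $e_1,\dots,e_N$.

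Suppose that $\varphi$ has only $s\le N-2$ sign changes in $(0,T)$. Take a nonzero combination $\psi$ of $e_1,\dots,e_{s+2}$ that vanishes at these points and at $T$. It has at most $s+1$ real zeros counted with multiplicity. So $\varphi\psi$ keeps one sign on $(0,T)$, which contradicts $\int_0^T\varphi\psi\,dt=0$.

Thus $\varphi$ has $N-1$ zeros, and by Descartes' rule the $z_m$ alternate in sign. It follows that $(-1)^{l+m}(M(T)^{-1})_{lm}$ decreases with $T$, and so is at least its value at $T=\infty$.

Finally, $M(T)^{-1}$ is the Gram matrix in $L^2(0,T)$ of the projections of the functions $G_T^{-1}p_m$ on the span of $e_1,\dots,e_N$. Its entries therefore tend to $\ip{G_T^{-1}p_l}{p_m}$ as $N\to\infty$. Dividing by $\|p_l\|\|p_m\|$ gives the first claim. The second follows from \eqref{hat} and \eqref{omega}.
\end{proof}

\begin{lemma}\label{gap}
$R_n(x)$ has a unit eigenvector $v$ for the eigenvalue $F=F_n(x)$ such that $\ip v{k_n}\ge c/n$, and $R_n(x)\le(1-c/n)F$ on $v^\perp$.
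\end{lemma}

\begin{proof}
The matrix $B=(\rho_l\ip{k_l}{k_m}\rho_m)_{l,m<n}$ is positive semidefinite, has positive entries, and has the same nonzero eigenvalues as $R_n(x)$. Let $\xi$ be its positive unit Perron eigenvector. From $F\xi_l^2\le B_{ll}\le C\rho_l^2$ we get $\rho_l\ge c\sqrt F\,\xi_l$.

By Lemma \ref{pos}, the matrix $B-\frac cnF\xi\xi^{\mathsf T}$ then has nonnegative entries. It has the positive eigenvector $\xi$, so its spectral radius is $(1-c/n)F$. This bounds the other eigenvalues of $B$. The vector $v=F^{-1/2}\sum_l\xi_l\rho_lk_l$ is a unit eigenvector of $R_n(x)$, and $\ip v{k_n}\ge\frac cn\sum_l\xi_l^2=c/n$.
\end{proof}

We also need elementary perturbation bounds. Let $R$ and $R+P$ be compact nonnegative operators. Suppose that $v$ is a unit top eigenvector of $R$, and that $R\le\|R\|-\Delta$ on $v^\perp$ with $\Delta>0$. A unit vector $\tilde v$ at angle $\vartheta$ from $v$ satisfies
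\begin{equation}\label{angle}
\ip{R\tilde v}{\tilde v}\le\|R\|-\Delta\sin^2\vartheta,\qquad |\ip{Q\tilde v}{\tilde v}-\ip{Qv}v|\le2\|Q\|\sin\vartheta
\end{equation}
for every bounded self-adjoint $Q$. Taking for $\tilde v$ a top eigenvector of $R+P$, we deduce
\begin{equation}\label{pert}
\|R+P\|\le\|R\|+\ip{Pv}v+\|P\|^2/\Delta,\qquad \sin\vartheta\le2\|P\|/\Delta.
\end{equation}

\subsection{Positive results}

\begin{proof}[Proof of Theorem \ref{thmK}(i)]
Let $b$ be a local minimizer. Then $K(T,b)<\infty$, so $b\notin\cP$. Write $d_m=d_m(b)$. Since $\rho_m(b)^2\le K(T,b)$, we have $\omega_m/d_m\le Cm$.

Suppose that $T_0(b)>T/2$, and put $X_m=\omega_m^2/d_m^4$. For some $\sigma>0$ the sequence $X_me^{-\sigma m^2}$ is unbounded. Let $n\to\infty$ along indices at which it exceeds all its earlier values. Since $\omega_n\le C\omega_m$ for $m<n$,
\[
X_m\le e^{-\sigma n}X_n,\qquad d_n\le Ce^{-\sigma n/4}d_m\qquad(m<n).
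\]
Apply Lemma \ref{avoid} with $\ell=n^5d_n$. Then $\delta\to0$, and for large $n$ we have $\delta\le d_m/2$ for all $m<n$. Put $P_\pm=R_n(b\pm\delta)-R_n(b)$. Lemma \ref{spec}(b) gives
\[
\|P_++P_-\|\le C\delta^2\sum_{m<n}X_m,\qquad \|P_\pm\|\le C\delta\sum_{m<n}\frac{\omega_m^2}{d_m^3}\le C\delta n^2\max_{m<n}X_m^{1/2}.
\]
Since $F_n(b)\ge\rho_1(b)^2$, Lemma \ref{gap} provides a gap $\Delta\ge c/n$ for $R_n(b)$. Set $Y=\omega_n^2/d_n^2=X_nd_n^2$. By \eqref{pert} and \eqref{tail},
\[
\tfrac12\big(K(T,b+\delta)+K(T,b-\delta)\big)\le F_n(b)+Cn^{15}e^{-\sigma n}Y+Cn^{-6}Y.
\]
On the other hand, testing $R_{n+1}(b)$ on the vector of Lemma \ref{gap} gives
\[
K(T,b)\ge F_n(b)+\rho_n(b)^2\ip v{k_n}^2\ge F_n(b)+cn^{-4}Y.
\]
For large $n$, these two inequalities contradict minimality.
\end{proof}

When $T>\frac32T_0(b)$, the series
\[
R(T,b)=\sum_m\omega_m^2\,\Phi_m(b)^{-2}\,k_m\otimes k_m,\qquad \dot R(T,b)=\sum_m\omega_m^2\,(\Phi_m^{-2})'(b)\,k_m\otimes k_m
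\]
converge in norm and are analytic in $T$. The top eigenvalue of $R(T,b)$ is $K(T,b)$. It is simple, by the Perron--Frobenius argument applied to the compact operator on $\ell^2$ with positive entries $\rho_l\ip{k_l}{k_m}\rho_m$. Let $v$ be a unit top eigenvector, and define
\[
D(T,b)=\ip{\dot R(T,b)v}v.
\]

\begin{lemma}\label{D}
The functions $K(\cdot,b)$ and $D(\cdot,b)$ are analytic on $(\frac32T_0(b),\infty)$, and $D(\cdot,b)$ has isolated zeros there. If $b$ is a local minimizer of $K(T,\cdot)$, then $D(T,b)=0$.
\end{lemma}

\begin{proof}
A simple isolated eigenvalue of an analytic family is analytic, and so is its eigenprojection \cite[Chapter VII]{Kat}. As $T\to\infty$, $\omega_1^{-2}R$ tends to $\Phi_1(b)^{-2}\hat p_1\otimes\hat p_1$, so $v\otimes v\to\hat p_1\otimes\hat p_1$. If $l$ is the first index with $\Phi_l'(b)\ne0$, then
\[
\omega_l^{-2}D(T,b)\longrightarrow(\Phi_l^{-2})'(b)\,\ip{\hat p_l}{\hat p_1}^2\ne0.
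\]
Hence $D(\cdot,b)$ is not identically zero.

Let $b$ be a local minimizer. Then $T_0(b)\le T/2$ by part (i), so $D(T,b)$ is defined. Take $\delta\to0$ as in Lemma \ref{avoid}. By Lemma \ref{spec}(b), the difference quotients of the $m$-th term of $R$ are bounded by the summable sequence $C\omega_m^2m^9d_m(b)^{-3}$. Dominated convergence gives $R(T,b\pm\delta)=R\pm\delta\dot R+o(\delta)$. By \eqref{pert},
\[
K(T,b)\le K(T,b\pm\delta)\le K(T,b)\pm\delta D(T,b)+o(\delta),
\]
and so $D(T,b)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmK}(ii)]
Let $\cE'$ be the set of $T$ for which some local minimizer $b_T$ has $T_0(b_T)>0$. For $T\in\cE'$, choose a rational $T_1$ with $T_1\le T\le1.01\,T_1$. By part (i) and Lemma \ref{D}, there is an integer $r$ such that:
\begin{itemize}
\item $b_T\in[1/r,1-1/r]$, and $d_m(b_T)\ge r^{-1}e^{-0.55\lambda_mT_1}$ for all $m$;
\item the gap below the top eigenvalue of $R(T,b_T)$ is at least $1/r$;
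\item for $|S-T|\le1/r$, $D(S,b_T)$ is defined and $|D(S,b_T)|\ge|S-T|^r$.
\end{itemize}
Split $\cE'$ into countably many pieces on which $(T_1,r)$ is fixed and whose diameter is at most $1/r$.

Let $S,T$ lie in one piece. Apply Lemma \ref{spec}(b) with $q=2$ and $\gamma=1/2$. Since $3.5\times0.55<2$, the resulting series converge uniformly on the piece. Hence $\|\dot R(S,b_S)\|\le C$ and
\[
\|R(S,b_T)-R(S,b_S)\|+\|\dot R(S,b_T)-\dot R(S,b_S)\|\le C|b_T-b_S|^{1/2}.
\]
Using \eqref{angle}, \eqref{pert} and $D(S,b_S)=0$, we obtain
\[
|S-T|^r\le|D(S,b_T)-D(S,b_S)|\le C|b_T-b_S|^{1/2}.
\]
Each piece is thus a H\"older image of a subset of $\{b:T_0(b)>0\}$. By Lemma \ref{spec}(e), it has dimension zero.
\end{proof}

\subsection{Negative result}

We show that the minimizers must jump as $T$ varies, and that each jump takes place very close to a zero of some $\Phi_n$.

\begin{proof}[Proof of Theorem \ref{thmK}(iii)]
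Fix a compact interval $I_0\subset(0,1)$ and $0<T_1<T_2<\infty$. Let $I\subset I_0$ be any compact interval with distinct endpoints in $\cP$; there are countably many of these. For $T\in(T_1,T_2)$, let $A_I(T)$ be the set of minimizers of $K(T,\cdot)$ on $I$. It is nonempty, compact and disjoint from $\cP$. In particular, it consists of local minimizers.

\smallskip\noindent\textbf{Step 1: $A_I$ has a closed graph.}
Let $S_k\to T$ and $b_k\to b$ with $b_k\in A_I(S_k)$, and take $b'\in A_I(T)$. By part (i) and Lemma \ref{D}, $K(\cdot,b')$ is continuous at $T$. Hence
\[
K(T,b)\le\liminf K(S_k,b_k)\le\lim K(S_k,b')=K(T,b'),
\]
and $b\in A_I(T)$.

\smallskip\noindent\textbf{Step 2: $A_I(T)$ has more than one point for a dense set of $T$.}
Otherwise $A_I$ is single-valued on some open interval, and continuous there by Step 1. It avoids the dense set $\cP$, so it is constant, equal to some $b$. Then $D(\cdot,b)$ vanishes on an interval, contrary to Lemma \ref{D}.

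\smallskip\noindent\textbf{Step 3: size of a jump.}
Suppose that $b_-=\min A_I(T)<b_+=\max A_I(T)$. Put $\delta=b_+-b_-$ and $K_*=K(T,b_\pm)$. Let $n\ge2$ be the first index for which $Z_n$ meets $[b_-,b_+]$.

For $m<n$, the function $e^{-(1-\alpha)x^2/2}\Phi_m(x)^{-2}$ is log-convex on $[b_-,b_+]$ by Lemma \ref{spec}(c). Sums and suprema preserve log-convexity. So $F_n$, which is defined on this whole interval, is such that $\log F_n(x)-(1-\alpha)x^2/2$ is convex. Since $F_n(b_\pm)\le K_*$,
\[
F_n(x)\le K_*\exp\Big(-\frac{1-\alpha}2(x-b_-)(b_+-x)\Big),\qquad x\in[b_-,b_+].
\]
Choose $x$ in the middle third by Lemma \ref{avoid}, with $\ell=\delta/3$. Then \eqref{tail} gives
\[
K_*\le K(T,x)\le K_*(1-c\delta^2)+Cn^4\omega_n^2/\delta^2.
\]
As $K_*\ge\rho_1(b_-)^2\ge c$, we conclude that
\begin{equation}\label{jump}
\max_{b\in A_I(T)}d_n(b)\le\delta\le C_0\,n\,\omega_n^{1/2},
\end{equation}
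where $C_0$ depends only on $\alpha,\mu,I_0,T_1,T_2$.

\smallskip\noindent\textbf{Step 4: Baire's theorem.}
Let $U_I$ be the set of $T\in(T_1,T_2)$ for which there is an $n$ with
\[
Z_n\cap I\ne\emptyset\qquad\text{and}\qquad\max_{b\in A_I(T)}d_n(b)<2C_0\,n\,\omega_n(T)^{1/2}.
\]
This set is open by Step 1, and dense by Step 2 and \eqref{jump}. So $\bigcap_IU_I$ is residual in $(T_1,T_2)$.

Take $T$ in this intersection and a local minimizer $b$ in the interior of $I_0$. Then $b\in A_I(T)$ for arbitrarily short intervals $I$. Since $b\notin\cP$, the corresponding indices $n$ tend to infinity. Along them, $d_n(b)\le e^{-(T/2+o(1))\lambda_n}$ by \eqref{omega}. Hence $T_0(b)\ge T/2$, and equality follows from part (i). To finish, exhaust $(0,1)$ and $(0,\infty)$ by countably many intervals $I_0$ and $(T_1,T_2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Proposition \ref{exist}, the sequence stays in a compact subset of $(0,1)$, and each cluster point $b$ is a minimizer. The two theorems give $S<T_0(b)$. Applying \eqref{triv} to $u_0=\Phi_n$ for all $n$ shows that $K(S,b)=+\infty$. The conclusion follows from lower semicontinuity.
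\end{proof}

\appendix
\section{Proof of Lemma \ref{spec}}\label{appA}

(a) Write $\Phi_n(x)=A_nx^{-\alpha/4}\psi(j_nx^\kappa)$ with $\psi(z)=\sqrt zJ_\nu(z)$. The classical expansions \cite{Wat} read
\begin{equation}\label{asym}
\psi(z)=\sqrt{2/\pi}\cos(z-z_\nu)+O(1/z),\qquad\psi'(z)=-\sqrt{2/\pi}\sin(z-z_\nu)+O(1/z),
\end{equation}
where $z_\nu=\nu\pi/2+\pi/4$. They give $A_n\asymp1$. Fix $z_0>0$. On $[z_0,\infty)$, the functions $\psi,\psi',\psi''$ are bounded, by \eqref{asym} and Bessel's equation. Since the positive zeros are simple, we also have $|\psi(z)|\asymp\operatorname{dist}(z,\{0,j_1,j_2,\dots\})$ there. Finally, $|x^\kappa-s^\kappa|\asymp|x-s|$ for $x\in I$ and $s\in[0,1]$. Together with $j_{k+1}-j_k\asymp1$, these facts give (a).

(b) By (a), we have $d_n\le C/n$, $|\Phi_n'/\Phi_n|\le C/d_n$ and $|\Phi_n''/\Phi_n|\le C/d_n^2$ on $I$. Hence $|\Psi^{(k)}|\le Cd_n^{-q-k}$ for $k\le2$. If $|x'-x|\le d$, then $d_n\ge d/2$ between $x$ and $x'$, and Taylor's formula applies. If $|x'-x|>d$, bound each term separately.

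(c) With $p=2\kappa>1$, the product formula for $J_\nu$ shows that $\Phi_n(x)$ is a constant multiple of
\[
x^{(1-\alpha)/2+\kappa\nu}\prod_k\big(1-j_n^2x^p/j_k^2\big).
\]
For $a>0$,
\[
\big(\log|1-ax^p|\big)''=-\frac{apx^{p-2}(p-1+ax^p)}{(1-ax^p)^2}<0.
\]
Therefore $(\log|\Phi_n|)''\le-(1-\alpha)/(2x^2)\le-(1-\alpha)/2$.

(d) We have $j_nb^\kappa-z_\nu=\pi b^\kappa n+\varphi_0+o(1)$ for a constant $\varphi_0$. Since $0<b^\kappa<1$, the sine of this phase does not tend to $0$. By \eqref{asym}, neither does $\Phi_n'(b)/n$. If $b^\kappa$ is irrational, the phases are dense modulo $\pi$. So $\liminf|\Phi_n(b)|=0$, and (a) applies.

(e) Apart from $\cP$, the set is contained in $\bigcap_N\bigcup_{n\ge N}\{d_n<e^{-n}\}$. Each set $\{d_n<e^{-n}\}$ is covered by $n+1$ intervals of length $2e^{-n}$, and $\sum_n(n+1)e^{-sn}<\infty$ for every $s>0$. \qed

\section{Initial data satisfying \eqref{H}}\label{appB}

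\begin{example}
For any $(\alpha,\mu)$, let $u_0(x)=x^{(1-\alpha)/2+\kappa\nu}$. This is $u_0(x)=x$ for the heat equation. The substitution $s=x^\kappa$ and the identity $(z^{\nu+1}J_{\nu+1})'=z^{\nu+1}J_\nu$ give $|a_n|=\sqrt{2/\kappa}\,/j_n$ for all $n$. So for $T\notin\cE$, every local minimizer has $T_0(b)=T$.
\end{example}

\begin{example}
Let $(\alpha,\mu)=(1/2,1/16)$ and $u_0(x)=3\sin(2\pi x)$, as in \cite[Example 5.1]{ES}. Then $\kappa=3/4$ and $\nu=0$. Put $U(s)=4s^{-1/3}\sin(2\pi s^{4/3})$ and $W=(sU')'$. Since $U(1)=0$, two integrations by parts give
\[
\frac{|J_1(j_n)|}{\sqrt{3/2}}\,a_n=\int_0^1U(s)J_0(j_ns)\,s\,ds=-\frac1{j_n^2}\int_0^1W(s)J_0(j_ns)\,ds.
\]
The function $(W(s)-8\pi)/s$ belongs to $C^1[0,1]$. Using $(zJ_1)'=zJ_0$ and $\int_0^zJ_0=1+O(z^{-1/2})$, we find that the last integral equals $8\pi/j_n+O(j_n^{-3/2})$. Thus $|a_n|\asymp n^{-5/2}$ for large $n$, and \eqref{H} holds. So for $T\notin\cE$, every local minimizer has $T_0(b)\ge T$.
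\end{example}

\end{document}
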